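# Deep neural networks overcome the curse of dimensionality for forced semilinear heat equations with a continuous nonlinearity of polynomial growth exactly when the nonlinearity is one-sided log-Lipschitz

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep artificial neural networks (ANNs) are known to approximate solutions of semilinear heat equations with Lipschitz nonlinearities without the curse of dimensionality (COD), provided that they do so for the initial values. We determine how far this extends. Let $f$ be continuous and of at most polynomial growth, and consider polynomially bounded solutions of $\partial_tu_d=\Delta u_d+f(u_d)+s_d(t)$ on $[0,T]\times\mathbb R^d$, where the $s_d$ are arbitrary continuous functions of time. For the ReLU, leaky ReLU, and softplus activations and all $T,p\in(0,\infty)$, we prove that approximability of the initial values without the COD (in a weighted supremum norm) always carries over to $u_d(T,\cdot)$ in $L^p([0,1]^d)$ if and only if
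$$\sup_{w<v}\frac{f(v)-f(w)}{(v-w)\ln\big(e+|v|+|w|+(v-w)^{-1}\big)}<\infty .$$
If this condition fails, then for some solutions ANNs of any depth and with any weights need superpolynomial size. No complexity-theoretic hypothesis is used. For general $f$ the counterexample has a rapidly oscillating forcing. Constant forcings suffice if $f$ consists of finitely many convex or concave pieces. Without forcing, $r\ln(1/r)$ is the exact threshold among concave moduli of continuity.

## 1 Introduction

Deep learning methods for high-dimensional partial differential equations (PDEs) perform well in simulations (see, for example, [13, 23]). One way to explain this is to prove that ANNs can represent the solutions without the COD, that is, with a number of parameters that is polynomial in the dimension $d$ and in the reciprocal of the accuracy $\varepsilon$.

For semilinear heat equations such a result was first proved by Hutzenthaler et al. [14], for ReLU networks and the $L^2$-error. Ackermann et al. [1] treated the $L^p$-error and the leaky ReLU and softplus activations. We refer to [8, 20] for more general linear parts, to [2] for space-time approximations, and to [19] for residual networks.

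To our knowledge, these results all assume a globally Lipschitz nonlinearity. They inherit this assumption from the multilevel Picard (MLP) approximations [9, 15] on which their proofs rest. For MLP approximations, Beck et al. [5] handle locally Lipschitz nonlinearities and bounded solutions by truncation, and Hutzenthaler & Nguyen [16] weaken the assumptions on the linear part. In the opposite direction, Grohs et al. [11] prove lower bounds for ANNs of insufficient depth.

This leaves open for which nonlinearities the conclusion of [1] is true. Theorem 1.1 gives a necessary and sufficient condition, for equations that may contain a spatially constant forcing.

**Theorem 1.1.** *Let $T,p\in(0,\infty)$, let $f\in C(\mathbb R,\mathbb R)$ grow at most polynomially, and let $\mathfrak a$ be either $z\mapsto\max\{z,\alpha z\}$ with $\alpha\in[0,\infty)\setminus\{1\}$ or $z\mapsto\ln(1+e^z)$. Call a family $(u_d,s_d)\in C([0,T]\times\mathbb R^d,\mathbb R)\times C([0,T],\mathbb R)$, $d\in\mathbb N$, admissible if there is $\kappa\in(0,\infty)$ such that for all $d\in\mathbb N$ and $\varepsilon\in(0,1]$*

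*(a) it holds for all $t,x$ that $|u_d(t,x)|\le\kappa d^\kappa(1+\|x\|)^\kappa$, and $u_d$ is a mild solution of*
$$\partial_tu_d=\Delta_xu_d+f(u_d)+s_d(t),\tag{1.1}$$

*(b) there is an ANN $\mathbf G$ with $\mathcal P(\mathbf G)\le\kappa d^\kappa\varepsilon^{-\kappa}$ and $|u_d(0,x)-(\mathcal R(\mathbf G))(x)|\le\varepsilon\kappa d^\kappa(1+\|x\|)^\kappa$ for all $x\in\mathbb R^d$.*

*Then the following statements are equivalent.*

*(i) For every admissible family there is $c\in(0,\infty)$ such that for all $d\in\mathbb N$, $\varepsilon\in(0,1]$ there is an ANN $\mathbf U$ with*
$$\mathcal P(\mathbf U)\le cd^c\varepsilon^{-c}\qquad\text{and}\qquad\Big[\int_{[0,1]^d}|u_d(T,x)-(\mathcal R(\mathbf U))(x)|^p\,dx\Big]^{1/p}\le\varepsilon.\tag{1.2}$$

*(ii) There is $L\in(0,\infty)$ such that for all real $w<v$*
$$f(v)-f(w)\le L\,(v-w)\ln\Big(e+|v|+|w|+\frac1{v-w}\Big).\tag{1.3}$$

We explain the objects in this statement. As in [1], an ANN is a tuple $\Phi=((W_1,B_1),\dots,(W_n,B_n))$ with $W_k\in\mathbb R^{l_k\times l_{k-1}}$ and $B_k\in\mathbb R^{l_k}$. Its realization $\mathcal R(\Phi)$ is the composition of the maps $x\mapsto W_kx+B_k$, with $\mathfrak a$ applied componentwise between them. It has $\mathcal P(\Phi)=\sum_kl_k(l_{k-1}+1)$ parameters. A mild solution is one that satisfies
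$$u_d(t)=e^{t\Delta}u_d(0)+\int_0^t\big[e^{(t-t')\Delta}f(u_d(t'))+s_d(t')\big]dt'.$$
Polynomially growing classical solutions are mild solutions. Hence (ii)$\Rightarrow$(i) with Lipschitz $f$ and $s_d=0$ is [1, Theorem 1.1].

We call (1.3) the *one-sided log-Lipschitz condition*. It involves neither $T$, nor $p$, nor $\mathfrak a$. It holds for $\pm u\ln|u|$, for $u-u^3$, for every nonincreasing function however rough, and for sums of these with Lipschitz functions. It fails for $u\ln^\gamma(e+1/|u|)$ with $\gamma>1$, for $\operatorname{sgn}(u)|u|^\gamma$ with $\gamma\in(0,\infty)\setminus\{1\}$, and for the bounded smooth function $\sin(u^2)$.

For general continuous $f$, our proof of necessity uses forcings that oscillate rapidly and need not be polynomially bounded in $d$. The next result gives two situations in which this is avoidable.

**Theorem 1.2.** *Let $T,p,\mathfrak a$ be as in Theorem 1.1.*

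*(i) Let $f\in C(\mathbb R,\mathbb R)$ grow at most polynomially, violate (1.3), and be convex or concave on each component of the complement of a finite set. Then there is an admissible family with constant functions $s_d$, polynomially bounded in $d$, for which no $c$ as in Theorem 1.1(i) exists.*

*(ii) Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing, with $\omega(0)=0$ and $\limsup_{r\searrow0}\omega(r)/(r\ln(1/r))=\infty$. Then there are a compactly supported $f$ with $|f(v)-f(w)|\le\omega(|v-w|)$ for all $v,w$ and an admissible family with $s_d=0$ and $0\le u_d\le1$ for which no such $c$ exists.*

We do not claim that (1.3) is necessary for each individual $f$ when $s_d=0$. The lower bounds are superpolynomial, not exponential. The exponent $c$ that our proof gives in (1.2) is very large, and nothing is asserted about training.

For sufficiency we divide the solution by a time-dependent weight, as in Osgood's uniqueness argument [21]. Under (1.3) this weight is only polynomially small. Up to a small error, it leaves a nonincreasing nonlinearity with no useful Lipschitz bound. We then need a Monte Carlo method whose cost is polynomial in both the number of time steps and $1/\varepsilon$. For related work we refer to Beck et al. [6] on nested expectations and to Chen & Goldberg [7], whose cost for optimal stopping is polynomial in the horizon but exponential in a power of $1/\varepsilon$. We prove the required statement in full. The proof combines sub- and supersolutions [22], the mixed differences of multi-index Monte Carlo [12], thinning [18], and MLP approximations for contractions [4, 15]. The method is turned into an ANN by fixing its randomness, as in [1, 14].

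For necessity we hide a complicated eigenfunction of the Laplacian in the initial value, at an amplitude so small that (b) still holds, and let the nonlinearity amplify it. The forcing smooths $f$, a device known in control theory as dither [25]. The size bound comes from the Vapnik–Chervonenkis (VC) dimension, as in Yarotsky [24].

Section 2 collects facts on ANNs, and Section 3 constructs the Monte Carlo method. Section 4 proves (ii)$\Rightarrow$(i). Section 5 proves (i)$\Rightarrow$(ii) and Theorem 1.2. Throughout, $\operatorname{med}$ is the median of three numbers.

## 2 Artificial neural network (ANN) calculus

### 2.1 ANN representations for algorithms

A *circuit* with $V$ nodes is a sequence of $V$ functions of $x\in\mathbb R^d$. Each is obtained by applying $\mathfrak a$ or $\max\{\cdot,0\}$ to an affine function of $x$ and of the earlier nodes. The output is an affine function of the nodes.

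**Lemma 2.1.** *There is an absolute constant $C$ such that the output of every circuit with $V$ nodes is a uniform limit of realizations of ANNs with at most $C(V+d)^3$ parameters.*

*Proof.* If $\mathfrak a(z)=\max\{z,\alpha z\}$, then $\mathfrak a(z)-\mathfrak a(-z)=(1+\alpha)z$ and $\mathfrak a(z)+\mathfrak a(-z)=|1-\alpha||z|$. So $\max\{z,0\}$ is a linear combination of $\mathfrak a(\pm z)$. For softplus, $\mathfrak a(z)-\mathfrak a(-z)=z$, and $\mathfrak a(\lambda z)/\lambda\to\max\{z,0\}$ uniformly as $\lambda\to\infty$. Since all operations are Lipschitz, we may assume that only $\mathfrak a$ occurs, with at most $2V$ nodes. Use one layer per node, and carry $x$ and the earlier nodes through each layer with two neurons each (cf. [1, Section 3.2]). ∎

**Lemma 2.2.** *For every deterministic oracle Turing machine there is $c\in(0,\infty)$ with the following property. Let $d,D,J\in\mathbb N$ with $D\le J$, let $\xi_1,\dots,\xi_J\in\mathbb R^d$, and let $\mathbf G$ be an ANN with $\mathcal R(\mathbf G)\in C(\mathbb R^d,\mathbb R)$. For $x\in\mathbb R^d$ run the machine on a fixed input, and answer each query $I\subseteq\{1,\dots,J\}$ by*
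$$\operatorname{med}\Big(-D,\Big\lfloor(\mathcal R(\mathbf G))\Big(x+\sum_{i\in I}\xi_i\Big)\Big\rfloor,D\Big).$$
*Assume that it halts within $J$ steps with an integer output $\varphi(x)\in[-J,J]$. Then, for every $p<\infty$, $\varphi$ is an $L^p([0,1]^d)$-limit of realizations of ANNs with at most $(2dJ\,\mathcal P(\mathbf G))^c$ parameters.*

*Proof.* The standard simulation of Turing machines [3, Chapter 6] gives a Boolean circuit of size polynomial in $J$ with AND, NOT, and oracle gates. An oracle gate receives the indicator vector of $I$. It returns the bits $\mathbb 1_{\{z\ge k\}}$ for the integers $-D<k\le D$, where $z=(\mathcal R(\mathbf G))(x+\sum_{i\in I}\xi_i)$.

On bits, AND and NOT are $\max\{a+b-1,0\}$ and $1-a$. The argument of $\mathcal R(\mathbf G)$ is affine in $x$ and in the indicator vector, so one copy of $\mathbf G$ computes $z$. Replace $\mathbb 1_{\{z\ge k\}}$ by $\operatorname{med}(0,1+\lambda(z-k),1)$, and truncate the final output to $[-J,J]$.

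For fixed $x$ and all sufficiently large $\lambda$, induction along the circuit shows that every gate has its exact value. Dominated convergence and Lemma 2.1 finish the proof. ∎

### 2.2 Sign patterns of ANNs

**Lemma 2.3.** *There is $C\in(0,\infty)$ such that for all $d,n\in\mathbb N$, $W\ge1$, $x_1,\dots,x_n\in\mathbb R^d$, the ANNs $\Phi$ with $\mathcal R(\Phi)\in C(\mathbb R^d,\mathbb R)$ and $\mathcal P(\Phi)\le W$ produce at most $2^W(n+1)^{CW^4}$ vectors $(\mathbb 1_{\{(\mathcal R(\Phi))(x_l)>0\}})_{l\le n}$.*

*Proof.* There are at most $2^W$ architectures, because $\sum_{k\ge1}l_k\le W$. A fixed feedforward architecture with at most $W$ real parameters has VC dimension $O(W^2)$ for a fixed piecewise linear activation [10], and $O(W^4)$ for a fixed Pfaffian activation [17]. Softplus is Pfaffian, since $\sigma=\mathfrak a'$ satisfies $\sigma'=\sigma-\sigma^2$. Now apply Sauer's lemma. ∎

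## 3 MLP approximations for monotone equations

### 3.1 Setting and complexity result

**Setting 3.1.** Let $N,Q\in\mathbb N$ and let $S$ be a measurable space. Let $P$ be a kernel on $S$ with $P^N=0$ such that each $P(x,\cdot)$ is a probability measure or zero. In the latter case $x$ is called terminal. Put $A=\mathrm{id}-P$. Let $h\colon S\times\mathbb R\to Q^{-1}\mathbb Z$ be measurable and nonincreasing in its second argument. Let $Y\colon S\to[-\frac12,\frac12]$ be measurable with
$$(y-Y(x))\,\big(h(x,y)-(AY)(x)\big)\le0\qquad\text{for all }x\in S,\ y\in\mathbb R.\tag{3.1}$$

Thus $AY=h(\cdot,Y)$, with the jumps of $h$ filled in.

**Proposition 3.2.** *There are an absolute constant $c$ and a randomized algorithm with the following property. In Setting 3.1, given $N$, $Q$, $1/\eta\in\mathbb N$ and a state $x$, it returns a rational $\hat Y$ with $\mathbb E|\hat Y-Y(x)|^2\le\eta^2$ after an expected number of at most $(2NQ/\eta)^c$ operations. An operation is a bit operation, a fair coin toss, or one of three requests about a stored state $x'$: whether it is terminal, a sample from $P(x',\cdot)$, or the value $h(x',y)$ at a rational $y$.*

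The proof occupies the rest of this section, in which we often suppress the argument $x$. Since $|AY|\le1$, we may assume that $|h|\le1$ and that $h(y)=-\operatorname{sgn}(y)$ for $|y|\ge1$. These changes preserve (3.1).

We have $A1=\mathbb 1_{\{\text{terminal}\}}\ge0$. The operator $A^{-1}=\sum_{n<N}P^n$ is positive, and $A^{-1}1\le N$. For bounded measurable $U,V$ we have the comparison principle
$$AU\le AV\text{ on }\{U>V\}\quad\Longrightarrow\quad U\le V.\tag{3.2}$$
Indeed, $W=\max\{U-V,0\}$ then satisfies $W\le PW\le\dots\le P^NW=0$.

### 3.2 A two-parameter family of super- and subsolutions

Put $\theta=1/2592$. For $\nu=(i,j)\in\mathbb N_0^2$ let $|\nu|=i+j$ and $\varepsilon_\nu=3^{j-i}$. We define bounded measurable functions $U^\pm_\nu,h^\pm_\nu,e^\pm_\nu,\rho_\nu$ on $S$ and write $w_\nu=|h^-_\nu-h^+_\nu|$. The number $\varepsilon_\nu$ will bound an error in the argument of $h$, and $\rho_\nu$ an error in its value.

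For $i=0$ all these functions are zero. For $i\ge1$ and $j=0$ let
$$U^\pm_\nu=\pm\tfrac43,\qquad h^\pm_\nu=\mp1,\qquad e^\pm_\nu=\pm\tfrac43A1,\qquad\rho_\nu=12^i.$$

Call $\nu$ *interior* if $i,j\ge1$. When an interior $\nu$ is fixed we drop it from the notation, and we use the subscripts
$$\mathrm a=(i-1,j),\qquad\mathrm b=(i,j-1),\qquad\mathrm c=(i-1,j-1).$$
Note that $\varepsilon_{\mathrm a}=3\varepsilon$, $\varepsilon_{\mathrm b}=\varepsilon/3$, and $\varepsilon_{\mathrm c}=\varepsilon$.

Let $\tilde h$ be the piecewise linear interpolation of $y\mapsto\operatorname{med}(h^+_{\mathrm b},h(y),h^-_{\mathrm b})$ on the grid $\frac\varepsilon3\mathbb Z$. It is nonincreasing and $(3w_{\mathrm b}/\varepsilon)$-Lipschitz. Put
$$\begin{aligned}\rho&=\max\{6\rho_{\mathrm a},\ \theta\rho_{\mathrm b},\ \theta w_{\mathrm b}\},&B^\pm&=\operatorname{med}\big(U^\pm_{\mathrm a}-4\varepsilon,\ U^\pm_{\mathrm b}\pm\tfrac23\varepsilon,\ U^\pm_{\mathrm a}+4\varepsilon\big),\\h^\pm&=\tilde h(U^\pm),&e^\pm&=h^\pm+\frac{\rho}{8\varepsilon}(B^\pm-U^\pm),\end{aligned}\tag{3.3}$$
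where $U^\pm$ is defined by
$$AU^\pm=e^\pm.\tag{3.4}$$
This equation expresses $U^\pm(x)$ as a 1-Lipschitz function of $(PU^\pm)(x)$. Since $P^N=0$, it has a unique bounded solution. Equation (3.4) also holds at non-interior indices.

**Lemma 3.3.** *For every $\nu=(i,j)\in\mathbb N_0^2$,*

*(i) $U^-_\nu\le U^+_\nu$, $h^+_\nu\le h^-_\nu$, and $h(U^\pm_\nu+\varepsilon_\nu)\le h^\pm_\nu\le h(U^\pm_\nu-\varepsilon_\nu)$,*

*(ii) $0\le\pm(AU^\pm_\nu-h^\pm_\nu)\le\rho_\nu$, and*

*(iii) $\pm(U^\pm_\nu-U^\pm_{i,j-1})\le\frac23\varepsilon_\nu$ if $j\ge1$, and $|U^\pm_\nu-U^\pm_{i-1,j}|\le4\varepsilon_\nu$ if $i\ge1$.*

*Moreover, $|U^+_{2n,n}-Y|\le(2N+1)3^{-n}$ for all $n\in\mathbb N$.*

*Proof.* At non-interior indices, (i)–(iii) follow from the definitions. Let $\nu$ be interior and assume (i)–(iii) at $\mathrm a$ and $\mathrm b$. The arguments for the two signs are symmetric.

Put $V^\pm=U^\pm_{\mathrm b}\pm\frac23\varepsilon$. The value $\tilde h(y)$ lies between the values of $\operatorname{med}(h^+_{\mathrm b},h,h^-_{\mathrm b})$ at $y\pm\varepsilon/3$. Hence (i) at $\mathrm b$ gives
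$$\tilde h(V^\pm)=h^\pm_{\mathrm b},\qquad\tilde h(y)\le h(y-\varepsilon)\ \text{ for }y\le V^+,\qquad\tilde h(y)\ge h(y+\varepsilon)\ \text{ for }y\ge V^-.\tag{3.5}$$
By (iii) at $\mathrm b$ and at $\mathrm a$, we have $U^+_{\mathrm b}\ge U^+_{\mathrm c}-\frac43\varepsilon\ge U^+_{\mathrm a}-\frac{10}3\varepsilon$. Therefore
$$B^+=\min\{V^+,U^+_{\mathrm a}+4\varepsilon\}\ge U^+_{\mathrm a}-\tfrac83\varepsilon.\tag{3.6}$$

At points where $B^+=V^+$ we obtain $AB^+\ge AV^+\ge h^+_{\mathrm b}=\tilde h(B^+)$. At the other points, (3.5) gives
$$AB^+\ge AU^+_{\mathrm a}\ge h^+_{\mathrm a}\ge h(U^+_{\mathrm a}+3\varepsilon)=h(B^+-\varepsilon)\ge\tilde h(B^+).$$
On $\{U^+>B^+\}$ we thus have $AU^+\le\tilde h(U^+)\le\tilde h(B^+)\le AB^+$, and (3.2) yields $U^+\le B^+$. Likewise $U^-\ge B^-$. It follows that $AU^+\ge\tilde h(U^+)$ and $AU^-\le\tilde h(U^-)$. Applying (3.2) again, we get
$$V^-\le B^-\le U^-\le U^+\le B^+\le V^+.$$
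With (3.5), this proves (i) and the first part of (iii).

On $\{U^+<U^+_{\mathrm a}-4\varepsilon\}$, (3.6) gives $B^+-U^+\ge\frac43\varepsilon$. On this set we therefore have
$$AU^+\ge h(U^++\varepsilon)+\tfrac\rho6\ge h(U^+_{\mathrm a}-3\varepsilon)+\rho_{\mathrm a}\ge h^+_{\mathrm a}+\rho_{\mathrm a}\ge A(U^+_{\mathrm a}-4\varepsilon).$$
By (3.2), $U^+_{\mathrm a}-4\varepsilon\le U^+\le B^+\le U^+_{\mathrm a}+4\varepsilon$. This proves the second part of (iii). It also gives $0\le B^+-U^+\le8\varepsilon$, which proves (ii).

For the last assertion, note that (i) and (ii) imply
$$0\le U^+_\nu-U^-_\nu\le A^{-1}(2\rho_\nu-w_\nu).\tag{3.7}$$
So $A^{-1}w_\nu\le2A^{-1}\rho_\nu$, and at interior indices $A^{-1}\rho\le6A^{-1}\rho_{\mathrm a}+3\theta A^{-1}\rho_{\mathrm b}$. Since $\frac6{12}+3\theta\cdot432=1$, induction gives $A^{-1}\rho_{i,j}\le N\,12^i\,432^{-j}$. By (3.7), $U^+_{2n,n}-U^-_{2n,n}\le2N3^{-n}$.

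On $\{U^+_\nu+\varepsilon_\nu<Y\}$, (3.1) gives $AU^+_\nu\ge h(U^+_\nu+\varepsilon_\nu)\ge AY$. Hence $Y\le U^+_\nu+\varepsilon_\nu$, and likewise $Y\ge U^-_\nu-\varepsilon_\nu$. As $\varepsilon_{2n,n}=3^{-n}$, the claim follows. ∎

### 3.3 Mixed differences

At an interior index write $\Box U=U-U_{\mathrm a}-U_{\mathrm b}+U_{\mathrm c}$, and define $\Box e$ in the same way. Put $z^\pm_\nu=\Box U^\pm/(6\varepsilon)$. Lemma 3.3(iii) gives $|z^\pm_\nu|\le1$, and telescoping gives
$$U^+_{2n,n}=\tfrac43+\sum_{i=1}^{2n}\sum_{j=1}^n6\,\varepsilon_{i,j}\,z^+_{i,j}.\tag{3.8}$$

The algorithm will know the $z^\pm_\nu$ only approximately, so we study (3.3) with arbitrary inputs. An *array* $\zeta$ assigns to each interior $\mu$ numbers $\zeta^\pm_\mu\in[-1,1]$ and $\zeta^0_\mu\in[1,2]$. We set $\zeta^0_{i,0}=1$. Given $x$ and $\zeta$, define numbers $U^\pm_\nu,\rho_\nu,\dots$ from the boundary values at $x$ and from (3.3), with (3.4) replaced by $\Box U^\pm=6\varepsilon\zeta^\pm_\nu$. For interior $\nu$ put
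$$F^\pm_\nu(x,\zeta)=\zeta^\pm_\nu+\frac{\theta\,\Box e^\pm}{24\,\zeta^0_\nu\,\rho},\qquad q_\nu(x,\zeta)=\frac{\rho}{2\,\zeta^0_{\mathrm b}\,\rho_{\mathrm b}}.$$
Order indices componentwise. Then $q_\nu$ depends only on entries with index $\mu\le\nu$, $\mu\ne\nu$. The function $F^\pm_\nu$ depends on these entries, on $\zeta^0_\nu$, and on $\zeta^\pm_\nu$ with the same sign.

**Lemma 3.4.** *There is an absolute constant $C$ such that for all $x$ and all interior $\nu$,*

*(i) $\theta/4\le q_\nu\le1/2$ and $|F^\pm_\nu|\le C$,*

*(ii) $F^\pm_\nu$ and $q_\nu$ are $C^{1+|\nu|-|\mu|}$-Lipschitz in each entry with index $\mu\le\nu$, and*

*(iii) $F^\pm_\nu$ is $(1-\theta/64)$-Lipschitz in $\zeta^\pm_\nu$.*

*Proof.* For every array, $h^\pm$ lies between $h^+_{\mathrm b}$ and $h^-_{\mathrm b}$. Hence $w\le w_{\mathrm b}$, and $\theta w_\mu\le\rho_\mu$ for all $\mu$. The definitions give $6\rho_{\mathrm c}\le\rho_{\mathrm b}$. Using $\rho_{\mathrm a}\le\rho_{\mathrm c}$ as the induction hypothesis, we obtain
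$$\theta\rho_{\mathrm b}\le\rho\le\rho_{\mathrm b}.$$
Thus $\rho_{\mathrm a},\rho_{\mathrm b},\rho_{\mathrm c},w_{\mathrm b},w_{\mathrm c}$ are all at most $\theta^{-2}\rho$.

Induction also gives $|U^\pm-U^\pm_{\mathrm a}|\le|U^\pm_{\mathrm b}-U^\pm_{\mathrm c}|+6\varepsilon\le9\varepsilon$. So $|B^\pm-U^\pm|\le13\varepsilon$, and $|e^\pm_\mu-h^\pm_\mu|\le2\rho_\mu$ for all $\mu$. Consequently $|\Box e^\pm|\le w_{\mathrm b}+w_{\mathrm c}+8\rho_{\mathrm b}$, which proves (i).

For (ii), vary one entry with index $\mu$. Write $\partial\varphi(t)=\limsup_{t'\to t}|\varphi(t')-\varphi(t)|/|t'-t|$. Let $M_\nu$ be the least number such that $\partial U^\pm_\nu\le M_\nu\varepsilon_\nu$ and $\partial h^\pm_\nu,\partial e^\pm_\nu,\partial\rho_\nu\le M_\nu\rho_\nu$ everywhere. It vanishes unless $\nu\ge\mu$. With $M=\max\{M_{\mathrm a},M_{\mathrm b},M_{\mathrm c}\}$, we obtain from (3.3)
$$\partial U^\pm\le(5M+6)\varepsilon,\qquad\partial B^\pm\le3M\varepsilon,\qquad\partial\rho\le2M\rho,$$
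$$\partial h^\pm\le M\rho_{\mathrm b}+\frac{3w_{\mathrm b}}\varepsilon\partial U^\pm,\qquad\partial e^\pm\le\partial h^\pm+2\,\partial\rho+\frac\rho{8\varepsilon}(\partial B^\pm+\partial U^\pm).$$
Hence $1+M_\nu\le C'(1+M)$ with an absolute constant $C'$, so $M_\nu\le(C')^{1+|\nu|-|\mu|}$ for $\nu\ge\mu$. The quotient rule and the bounds above now give (ii).

Finally, $F^\pm_\nu$ is continuous and piecewise linear in $\zeta^\pm_\nu$, with slope
$$1-\frac\theta{32\zeta^0_\nu}+\frac{\theta\varepsilon\,\tilde h'}{4\zeta^0_\nu\rho}.$$
Since $-3\rho/\theta\le\varepsilon\tilde h'\le0$, this slope lies in $[0,1-\theta/64]$. ∎

### 3.4 MLP approximations for the mixed differences

*Proof of Proposition 3.2.*

**Step 1: Fixed point equations.** Let $\lambda\colon S\to(0,\infty)$ be measurable, bounded, and bounded away from zero. Put $R_\lambda\varphi=(\lambda+A)^{-1}(\lambda\varphi)$. Then $(R_\lambda\varphi)(x)=\mathbb E\varphi(X)$, where $X$ is obtained by running the chain from $x$ and stopping at each visited state, including the first, with probability $\lambda/(1+\lambda)$. If the chain passes a terminal state without stopping, then $X$ is a cemetery state. All functions vanish there, and no further work is done.

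Suppose that $\lambda=q\lambda'$ with $0<\inf q\le q\le1$. Then $v=R_\lambda\varphi$ satisfies $v=R_{\lambda'}[q\varphi+(1-q)v]$. So $R_\lambda$ can be sampled by making $R_{\lambda'}$-steps and stopping after each with probability $q$.

We will construct functions $z^0_\nu\colon S\to[1,2]$, with $z^0_{i,0}=1$, and use the rates $\lambda_\nu=4z^0_\nu\rho_\nu/(\theta\varepsilon_\nu)$ for $i\ge1$. Let $z(x)$ be the array of all values $z^\pm_\mu(x),z^0_\mu(x)$. For $\zeta=z(x)$, the numbers in Section 3.3 are the values at $x$ of the functions in Section 3.2. Since $Az^\pm_\nu=\Box e^\pm/(6\varepsilon)$, any choice of the $z^0_\nu$ gives
$$z^\pm_\nu=R_{\lambda_\nu}\big[F^\pm_\nu(\cdot,z)\big],\qquad\lambda_\nu/\lambda_{\mathrm b}=\tfrac23z^0_\nu\,q_\nu(\cdot,z).\tag{3.9}$$
The rate $\lambda_{i,0}$ is a known constant, at least 1. So $R_{\lambda_{i,0}}$ can be sampled in at most two steps on average.

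**Step 2: Construction.** A *component* is a pair $\iota=(\nu,\sigma)$ with $\nu$ interior and $\sigma\in\{+,-,0\}$. Its *rank* is $2|\nu|$ if $\sigma=0$, and $2|\nu|+1$ otherwise. The *predecessors* of $\iota$ are the components of smaller rank with index at most $\nu$. The difference of the ranks is the *gap*, and at most $4s$ predecessors have gap $s$.

By Lemma 3.4 there is an absolute constant $C\ge6$ that bounds $|F^\pm_\nu|$ and $1/q_\nu$, and such that $F^\pm_\nu$, $q_\nu$, and $1/q_\nu$ are $C^s$-Lipschitz in each predecessor with gap $s$. Here gaps refer to $(\nu,\pm)$ for $F^\pm_\nu$ and to $(\nu,0)$ for $q_\nu$. Put $\gamma=\theta/64$ and $\beta=1-\gamma/2$. Fix $J,M\in\mathbb N$ with
$$\sum_{s\ge1}4sC^s\beta^{Js}\le\frac\gamma4,\qquad C\sum_{s\ge1}(\beta\sqrt M)^{-s}\le\frac\gamma4.\tag{3.10}$$

By induction on the rank and then on $n$, we construct estimators $Z^n_\iota(x)$, with values in the range of the component, such that
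$$\|Z^n_\iota(x)-z_\iota(x)\|_{L^2}\le2\beta^n\qquad\text{for all }x\in S,\ n\in\mathbb N_0.\tag{3.11}$$
Put $Z^0_\iota=1$. Let $\mathbf Z^l_\iota(x)$ be the array with entry $Z^l_\iota(x)$ at $\iota$, entry $Z^{l+Js}_{\iota'}(x)$ at each predecessor $\iota'$ with gap $s$, and entry 1 elsewhere. Every call uses fresh randomness. We first attach to each component a *sampler* $\xi$, which includes a state $X$, and a function $F_\iota$.

Let $\iota=(\nu,0)$. Put $\hat q_\nu(x)=q_\nu(x,\mathbf Z^0_\iota(x))\in[\theta/4,1/2]$. By (3.10) and the induction hypothesis,
$$|\mathbb E\hat q_\nu(x)-q_\nu(x,z(x))|\le\gamma/2\le q_\nu(x,z(x))/3.$$
We *define*
$$z^0_\nu(x)=\frac{3\,\mathbb E\hat q_\nu(x)}{2\,q_\nu(x,z(x))}\in[1,2].$$
The right-hand side involves only predecessors. By (3.9), $\lambda_\nu=\lambda_{\mathrm b}\,\mathbb E\hat q_\nu$ holds exactly. Let $X=x$, $\xi=(x,\hat q_\nu(x))$, and $F_\iota(\xi,\zeta)=3\hat q_\nu(x)/(2q_\nu(x,\zeta))$.

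Let $\iota=(\nu,\pm)$. Make $R_{\lambda_{\mathrm b}}$-steps from $x$. After each step, generate $\hat q_\nu$ at the current state and stop with this probability. By Step 1, the result $\xi=X$ is an exact sample from $R_{\lambda_\nu}$. Let $F_\iota=F^\pm_\nu$.

In both cases $z_\iota(x)=\mathbb EF_\iota(\xi,z(X))$. For $n\ge1$ take independent copies $\xi_{l,k}$ of $\xi$, with states $X_{l,k}$, and form the MLP sum
$$\sum_{l=0}^{n-1}\frac1{M^{n-l}}\sum_{k=1}^{M^{n-l}}\Big[F_\iota\big(\xi_{l,k},\mathbf Z^l_\iota(X_{l,k})\big)-\mathbb 1_{\{l\ge1\}}F_\iota\big(\xi_{l,k},\mathbf Z^{l-1}_\iota(X_{l,k})\big)\Big].\tag{3.12}$$
Round it to a dyadic number with $O(n)$ digits, with error at most $\gamma\beta^n/4$. Then project onto the range of the component. The result is $Z^n_\iota(x)$.

**Step 3: Error.** For $l<n$, conditioning on $\xi$ and using Lemma 3.4(iii), (3.10), and the induction hypothesis gives
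$$\big\|F_\iota(\xi,\mathbf Z^l_\iota(X))-F_\iota(\xi,z(X))\big\|_{L^2}\le2\beta^l\big(1-\gamma+\tfrac\gamma4\big).$$
The expectation of (3.12) telescopes, so its bias is at most $2\beta^{n-1}(\beta-\gamma/4)\le(2-\gamma/2)\beta^n$. Each bracket at level $l$ has $L^2$-norm at most $C\beta^l$. By (3.10), the standard deviation of (3.12) is at most $\gamma\beta^n/4$. Adding the rounding error proves (3.11).

**Step 4: Cost.** Put $M_1=12M$, and fix $M_2\ge16/\theta$ with $\sum_{s\ge1}4s(M_1^J/M_2)^s\le\frac12$. We count calls of samplers and estimators, including recursive calls. For a component of rank $r$, we claim that the expected count is at most $M_2^r$ for its sampler and at most $M_2^rM_1^n$ for $Z^n_\iota$, uniformly in $x$.

By induction, the predecessor entries of $\mathbf Z^l_\iota$ cost at most $\frac12M_2^rM_1^l$. So the sampler of $(\nu,0)$ costs at most $1+\frac12M_2^r$. The sampler of $(\nu,\pm)$ makes at most $4/\theta$ rounds on average, and each round calls two samplers of lower rank (or a boundary sampler and one of lower rank). It thus costs at most $1+\frac8\theta M_2^{r-1}\le M_2^r$. The estimator costs at most
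$$1+\sum_{l<n}M^{n-l}M_2^r(1+3M_1^l)\le1+\tfrac4{11}M_2^rM_1^n\le M_2^rM_1^n.$$
This proves the claim.

Choose $n$ and $l$ of order $\ln(2N/\eta)$ with $(2N+1)3^{-n}\le\eta/2$ and $24n^23^n\beta^l\le\eta/2$. Let $\hat Y$ be (3.8) with each $z^+_\nu$ replaced by $Z^l_{(\nu,+)}(x)$. Lemma 3.3 and (3.11) give $\|\hat Y-Y(x)\|_{L^2}\le\eta$. The expected number of calls is polynomial in $N/\eta$.

It remains to count bit operations. The accuracy index plus $J$ times the rank never increases along the recursion, so all indices are $O(\ln(2N/\eta))$. An evaluation of $F_\iota$ or $q_\nu$ is a computation of polylogarithmic size and depth $O(\ln(2N/\eta))$. It consists of rational operations, comparisons, floors, and requests, and it starts from numbers with $O(\ln(2NQ/\eta))$ bits. Each operation multiplies bit lengths by at most a constant. Hence all numbers, including the sums (3.12), have polynomial length. A coin with rational bias needs $O(1)$ fair tosses on average. ∎

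## 4 ANN approximations for PDEs

*Proof of (ii)$\Rightarrow$(i) in Theorem 1.1.* We may assume $p\ge1$. Fix an admissible family, $d$, and $\varepsilon$. Write $u=u_d$ and $K=\max\{K_0,2d/\varepsilon\}$, where $K_0$ is a sufficiently large constant. Implied constants depend only on $f,T,p,\kappa$.

**Step 1: Reduction to a nonincreasing nonlinearity.** Put $b(t)=\int_0^ts_d$ and $v=u-b$. Then
$$v(t)=e^{t\Delta}u(0)+\int_0^te^{(t-t')\Delta}f(u(t'))\,dt'.$$
So $|u|+|v|+|f(u)|\le K^{O(1)}(1+\|x\|)^{O(1)}$. Choose $B=K^{O(1)}$ with $B\ge K^2$ such that $|u|,|v|\le B$ for $\|x\|\le K$. Define
$$F(t,y)=f\big(\operatorname{med}(-B,y+b(t),B)\big),\qquad\delta(t)=(4B)^{-\exp(2L(T-t))},\qquad\ell=\frac{\delta'}\delta=2L\ln\frac1\delta.$$
Then
$$\delta(T)\le K^{-2},\qquad1/\delta(0)=K^{O(1)},\qquad\int_0^T\ell\,dt=O(\ln K).\tag{4.1}$$

The function $r\mapsto r\ln(4B+1/r)$ is increasing, and $4B\le1/\delta$. Hence (1.3) gives
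$$F(t,y)-F(t,y')\le\ell(t)\,(y-y'+\delta(t))\qquad\text{for }y'\le y.$$
Therefore $F_*(t,y)=\inf_{y'\le y}(F(t,y')-\ell(t)y')$ is nonincreasing in $y$ and satisfies $0\le F-\ell y-F_*\le\ell\delta$.

Put $D=\lceil B/\delta(0)\rceil$ and
$$V=\frac v\delta,\qquad\Theta=\frac{f(u)-\ell v}\delta,\qquad H(t,y)=\frac{F_*\big(t,\delta(t)\operatorname{med}(-D,y,D)\big)}{\delta(t)}.$$
By the product rule, $V$ is a mild solution of $\partial_tV=\Delta V+\Theta$. The function $H$ is nonincreasing in $y$, it satisfies $\|H\|_\infty\le K^{O(1)}$, and
$$|\Theta(t,x)-H(t,V(t,x))|\le\ell(t)\qquad\text{for }\|x\|\le K.\tag{4.2}$$
We have $u(T)=b(T)+\delta(T)V(T)$. By (4.1), it suffices to approximate $V(T)$ in $L^p([0,1]^d)$ with error $O(\ln K)$ by an ANN of size $K^{O(1)}$.

**Step 2: Time discretization.** By hypothesis (b) and a rescaling of the last layer, there is an ANN $\mathbf G$ of size $K^{O(1)}$ with $|\mathcal R(\mathbf G)-V(0)|\le1$ for $\|x\|\le K$. Let $N\in\mathbb N$, $\tau=T/N$, and $t_n=n\tau$. Put $Y_0=\operatorname{med}(-D,\lfloor\mathcal R(\mathbf G)\rfloor,D)$, and for $1\le n\le N$ put
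$$h_n(y)=\frac1N\Big\lfloor N\int_{t_{n-1}}^{t_n}H(t,\lfloor y\rfloor)\,dt\Big\rfloor,\qquad Y_n(x)=\sup\big\{y:\ y-h_n(y)\le(e^{\tau\Delta}Y_{n-1})(x)\big\}.$$
Since $h_n$ is nonincreasing,
$$(y-Y_n)\big(h_n(y)-Y_n+e^{\tau\Delta}Y_{n-1}\big)\le0\qquad\text{for all }y\in\mathbb R.\tag{4.3}$$
Moreover, $|Y_n|\le D_1$, where $D_1=\lceil D+T\|H\|_\infty+1\rceil$.

Write $V_n=V(t_n)$ and $r_0=|Y_0-V_0|$. For $n\ge1$ let
$$r_n(x)=\frac1N+\int_{t_{n-1}}^{t_n}e^{(t_n-t)\Delta}\Big[|\Theta(t)-H(t,V(t))|+2\|H\|_\infty|V(t)-V_n(x)|^2\Big](x)\,dt.$$
If $|y-V_n(x)|\le1$, then $\lfloor V_n(x)-2\rfloor\le y\le\lfloor V_n(x)+2\rfloor$. Otherwise $|y-V_n(x)|^2>1$. The monotonicity of $H$ therefore gives
$$h_n(V_n+2)-r_n\le V_n-e^{\tau\Delta}V_{n-1}\le h_n(V_n-2)+r_n.$$
Where $V_n-2>Y_n$, this and (4.3) give $V_n-Y_n\le e^{\tau\Delta}(V_{n-1}-Y_{n-1})+r_n$. The case $V_n+2<Y_n$ is symmetric. By induction,
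$$|V_N-Y_N|\le2+\sum_{n=0}^Ne^{(T-t_n)\Delta}r_n.\tag{4.4}$$

Fix $x\in[0,1]^d$ and let $X_t=x+\sqrt2\,W_{T-t}$, where $W$ is a standard Brownian motion. Since $K\ge2d$, the event $\|X_t\|>K$ forces some coordinate to exceed $\sqrt{2K}$ in modulus. Its probability is thus exponentially small in $K$. By the Cauchy–Schwarz inequality, (4.1), and (4.2),
$$\mathbb E\,r_0(X_0)+\int_0^T\mathbb E\big|\Theta(t,X_t)-H(t,V(t,X_t))\big|\,dt=O(\ln K).$$

As $t$ decreases, $\mathcal M_t=V(t,X_t)+\int_t^T\Theta(t',X_{t'})\,dt'$ is a square integrable martingale. Orthogonality of its increments gives
$$\sum_{n=1}^N\int_{t_{n-1}}^{t_n}\mathbb E|V(t,X_t)-V(t_n,X_{t_n})|^2dt\le2\tau\,\mathbb E|\mathcal M_0-\mathcal M_T|^2+2T\tau^2\sup_t\mathbb E\,\Theta(t,X_t)^2\le\frac{K^{O(1)}}N.$$
For a suitable $N=K^{O(1)}$, (4.4) now yields
$$\sup_{x\in[0,1]^d}|V(T,x)-Y_N(x)|=O(\ln K).\tag{4.5}$$

**Step 3: Construction of the ANN.** Let $S=\{0,\dots,N\}\times\mathbb R^d$. The states $(0,x)$ are terminal. For $n\ge1$ the chain moves from $(n,x)$ to $(n-1,x+\xi)$ with $\xi\sim\mathcal N(0,2\tau I_d)$. Put $Y(n,x)=Y_n(x)$, $h((0,x),y)=Y_0(x)$, and $h((n,x),y)=h_n(y)$ for $n\ge1$. By (4.3), the functions $Y/(2D_1)$ and $h(\cdot,2D_1y)/(2D_1)$ satisfy Setting 3.1, with $N+1$ in place of $N$ and with $Q=2D_1N$.

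Proposition 3.2 estimates $Y_N(x)$ with mean square error at most $D_1^{-p}$ at expected cost $K^{O(1)}$. By Markov's inequality there is $J_0=K^{O(1)}$ such that the cost exceeds $J_0$ with probability at most $D_1^{-p}$. In that case we stop and return 0. Otherwise we round the result to the nearest integer in $[-D_1,D_1]$. Call the outcome $\varphi(x)$. Then $\mathbb P(|\varphi(x)-Y_N(x)|>2)\le2D_1^{-p}$, and so $\mathbb E|\varphi(x)-Y_N(x)|^p\le3\cdot2^p$.

Use the same Gaussian increments $\xi_1,\dots,\xi_{J_0}$ and the same coin tosses for every $x$, each in order of request. By Fubini's theorem, some realization of them satisfies $\|\varphi-Y_N\|_{L^p([0,1]^d)}\le6$. Fix such a realization.

Every stored state has the form $(n,x+\sum_{i\in I}\xi_i)$ and can be encoded by $(n,I)$. The functions $h_n$ are determined by a table of $N(2D+1)$ rationals. So $\varphi$ is computed in $K^{O(1)}$ steps by a fixed machine as in Lemma 2.2, whose input contains this table and the coin tosses. That lemma gives an ANN of size $K^{O(1)}$ within $L^p$-distance 1 of $\varphi$. Together with (4.5) and Step 1, this completes the proof. ∎

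## 5 Lower bounds for ANN approximations of PDEs

### 5.1 Eigenfunctions that require large ANNs

For $I\subseteq\{1,\dots,d\}$ write $x_I=\sum_{i\in I}x_i$.

**Lemma 5.1.** *Let $k\in\mathbb N$. For all sufficiently large $d$ there is a linear combination $\psi$ of the functions $\cos(2\pi x_I)$ and $\sin(2\pi x_I)$, $|I|=k$, such that*

*(i) $\|\psi\|_\infty\le d$, and the absolute values of the coefficients sum to at most $2d^{k/2}$, and*

*(ii) for every ANN $\Phi$ with $\mathcal P(\Phi)\le d^{k/9}$, the set $\{x\in[0,1]^d:|(\mathcal R(\Phi))(x)-\psi(x)|>\frac1{20}\}$ has measure greater than $\frac1{20}$.*

*Proof.* Let $M=\binom dk$, and choose the $2M$ coefficients independently with law $\mathcal N(0,1/M)$. Then each $\psi(x)$ is standard normal. Call an event *likely* if its probability tends to 1 as $d\to\infty$.

By the law of large numbers, it is likely that the absolute values of the coefficients sum to at most $2\sqrt M$. In that case $\psi$ is $M$-Lipschitz in the maximum norm for large $d$. The probability that $|\psi|>d-1$ somewhere on $M^{-1}\mathbb Z^d$ is at most $2M^de^{-(d-1)^2/2}$, by periodicity. So (i) is likely.

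Let $n=\lfloor\sqrt M\rfloor$. Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^d$, and independent of $\psi$. Given these points, $(\psi(X_l))_l$ is centered Gaussian with covariance
$$\Sigma_{ll'}=\frac1M\sum_{|I|=k}\cos\big(2\pi(X_l-X_{l'})_I\big).$$
Orthogonality gives $\mathbb E\Sigma_{ll'}^2=1/(2M)$ for $l\ne l'$. In law we may write $(\psi(X_l))_l=\Sigma^{1/2}g$, where $g$ is standard normal in $\mathbb R^n$ and independent of the points. In the Frobenius norm,
$$\mathbb E\|\Sigma^{1/2}g-g\|^2=\mathbb E\|\Sigma^{1/2}-I_n\|_F^2\le\mathbb E\|\Sigma-I_n\|_F^2\le1.$$
Also $\mathbb P(|g_1|\le\frac1{10})<0.08$. It is therefore likely that $|g_l|>\frac1{10}$ and $|\psi(X_l)-g_l|\le\frac1{20}$ for all but $n/10$ indices.

By Lemma 2.3, the ANNs with at most $d^{k/9}$ parameters produce $e^{o(n)}$ sign patterns on the points. By Hoeffding's inequality, it is likely that none of these patterns agrees with the signs of $g$ at $0.8n$ or more indices. Hence the following event is likely: every such ANN differs from $\psi$ by more than $\frac1{20}$ at more than $n/10$ of the points.

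Fix $\psi$ satisfying (i) for which this event has conditional probability greater than $\frac12$. If some $\Phi$ violated (ii), Markov's inequality would bound this conditional probability by $\frac12$. ∎

### 5.2 Amplification by the nonlinearity

Fix a smooth probability density $\chi$ that is symmetric about $\frac12$ and positive exactly on $(\frac14,\frac34)$. Then $\varrho(z)=2z\chi(z)$ is also a probability density. For $f\in C(\mathbb R,\mathbb R)$ and $r\in[-1,1]$ put
$$f_r(y)=\int f(y+rz)\varrho(z)\,dz.$$
Thus $f_0=f$, and $f_r$ is smooth for $r\ne0$.

**Proposition 5.2.** *Let $T,p,f,\mathfrak a$ be as in Theorem 1.1, and let $m\in\mathbb N$. Assume that for every $k\in\mathbb N$ there are arbitrarily large $d\in\mathbb N$, together with $y\in[-d,d]$, $r\in[-1,1]$, and $\ell\ge k\ln(d)/T$, such that*
$$|f_r(y+w)-f_r(y)-\ell w|\le d^{-3}|w|\qquad\text{for }|w|\le d^{-m}.\tag{5.1}$$
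*Then there is an admissible family for which no $c$ as in Theorem 1.1(i) exists. If $r$ is always 0, the family can be chosen so that in each dimension either $u_d=0$ and $s_d=-f(0)$, or $|u_d-y|\le d^{-m}$ and $s_d=-f(y)$.*

*Proof.* For each $k$ choose such a dimension $d=d_k$. We take it larger than the dimensions chosen before, and sufficiently large in terms of $k,T,p$. In all other dimensions let $u_d=0$ and $s_d=-f(0)$. For $d=d_k$ take $\psi$ from Lemma 5.1 and put
$$w_0=d^{-m-2}e^{-\ell T}\psi.$$

**Step 1: Averaging.** There are $\beta_j\in C^1([0,T],[-1,1])$, $j\in\mathbb N$, such that
$$\int_0^t\varphi(t',\beta_j(t'))\,dt'\longrightarrow\int_0^t\!\!\int\varphi(t',rz)\varrho(z)\,dz\,dt'\tag{5.2}$$
for all $t\in[0,T]$ and all continuous $\varphi$. If $r=0$, take $\beta_j=0$. Otherwise compose the quantile function of $\varrho$ with a triangle wave. This gives a continuous 1-periodic function $\zeta$ with distribution $\varrho$. Take $\beta_j$ within uniform distance $1/j$ of $t\mapsto r\zeta(jt)$.

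Write $[w]=\operatorname{med}(-d^{-m},w,d^{-m})$. On the torus $\mathbb R^d/\mathbb Z^d$ consider
$$\partial_tw_j=\Delta w_j+f(y+\beta_j(t)+[w_j])-f_r(y),\qquad w_j(0)=w_0.$$
The nonlinearity is continuous and bounded uniformly in $j$. The Duhamel operator is compact on $C([0,T]\times\mathbb R^d/\mathbb Z^d)$. Hence Schauder's theorem gives mild solutions $w_j$, and a subsequence converges uniformly to some $w$. By (5.2), $w$ is a mild solution of $\partial_tw=\Delta w+f_r(y+[w])-f_r(y)$.

**Step 2: Growth.** Put $\tilde w(t)=d^{m+2}e^{\ell(T-t)}w(t)$, so that $\tilde w(0)=\psi$. As long as $\|\tilde w\|_\infty\le2d$, we have $|w|\le2d^{-m-1}<d^{-m}$, and (5.1) gives
$$\|\tilde w(t)-e^{t\Delta}\psi\|_\infty\le2Td^{-2}<d.$$
By continuity, these bounds hold on all of $[0,T]$. Also $e^{T\Delta}\psi=e^{-4\pi^2kT}\psi$. So for some $j$ we have $|w_j|<d^{-m}$ and
$$\big\|d^{m+2}w_j(T)-e^{-4\pi^2kT}\psi\big\|_\infty\le3Td^{-2}.\tag{5.3}$$
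Then $u_d=y+\beta_j+w_j$ solves (1.1) with $s_d=\beta_j'-f_r(y)$, and $|u_d|\le d+2$.

**Step 3: Admissibility.** The initial value $u_d(0)$ is a constant plus $w_0$, and $\|w_0\|_\infty\le d^{-k}$. For $\varepsilon\ge d^{-k}$, a constant ANN therefore satisfies (b).

Let $\varepsilon<d^{-k}$. Then $w_0$ is a combination of at most $2/\varepsilon$ functions $\cos(2\pi x_I)$, $\sin(2\pi x_I)$, and the absolute values of its coefficients sum to at most 1. By [1, Corollaries 4.13 and 4.14], every $L'$-Lipschitz function of $z\in\mathbb R$ is approximated within $2\varepsilon\max\{1,z^2\}$ by an ANN with one hidden layer and at most $24\max\{1,2L'\}^2\varepsilon^{-2}$ parameters. Summing such ANNs gives one with $O(d\varepsilon^{-3})$ parameters and error at most $2\varepsilon(1+d\|x\|^2)$. Thus the family is admissible, with $\kappa$ independent of $k$.

**Step 4: The lower bound.** Suppose that $\mathbf U$ satisfies the error bound in (1.2) for $d=d_k$ and $\varepsilon=d^{-m-3}$. By Markov's inequality, $|\mathcal R(\mathbf U)-u_d(T)|\le d^{-m-5/2}$ outside a set of measure at most $d^{-p/2}$. By (5.3), an affine change of the output gives an ANN of the same size that is within
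$$e^{4\pi^2kT}\big(d^{-1/2}+3Td^{-2}\big)$$
of $\psi$ outside this set. By the choice of $d_k$, this number and $d^{-p/2}$ are both at most $\frac1{20}$. Lemma 5.1 gives $\mathcal P(\mathbf U)>d_k^{k/9}$. For any fixed $c$ and large $k$, this exceeds $cd_k^c\varepsilon^{-c}=cd_k^{c(m+4)}$. ∎

### 5.3 Necessity of the one-sided log-Lipschitz condition

We will use the elementary inequality
$$\int_0^r\ln(a+1/t)\,dt\le r\ln(a+1/r)+r\le2r\ln(a+1/r)\qquad(a\ge e,\ r>0).\tag{5.4}$$
It follows from $a+1/t\le(a+1/r)\,r/t$ for $t\le r$.

**Lemma 5.3.** *If $f\in C(\mathbb R,\mathbb R)$ violates (1.3) for every $L$, then*
$$\sup_{y\in\mathbb R,\ 0<|r|\le1}\frac{f_r'(y)}{\ln(e+|y|+1/|r|)}=\infty.$$

*Proof.* Put $\Gamma(y,r)=\int f(y+rz)\chi(z)\,dz$. For $r\ne0$ we have $\partial_r\Gamma(y,r)=\frac12f_r'(y)$. This is clear for smooth $f$. It extends to continuous $f$ by approximation, since both sides are integrals of $f$ against smooth compactly supported kernels.

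Let $0<r=v-w\le1$. The symmetry of $\chi$ gives $\Gamma(w,r)=\Gamma(v,-r)$. Hence
$$f(v)-f(w)=\lim_{r'\searrow0}\frac12\int_{r'}^r\big(f'_{-t}(v)+f'_t(w)\big)\,dt.$$
If the supremum were finite, (5.4) would give (1.3) for $v-w\le1$. Subdividing longer intervals into pieces with length in $[\frac12,1]$ would then give (1.3) in general. ∎

In the remaining proofs, $q\in\mathbb N$ is such that $|f(y)|=O((1+|y|)^q)$.

*Proof of (i)$\Rightarrow$(ii) in Theorem 1.1.* Assume that (ii) fails. For $y\in\mathbb R$ and $0<|r|\le1$ put $d=\lceil e+|y|+1/|r|\rceil$ and $\ell=f_r'(y)$. Differentiating the kernel gives $|f_r'|+|f_r''|=O(d^{q+2})$ on $[y-1,y+1]$.

By Lemma 5.3, $\ell/\ln d\to\infty$ along some sequence of pairs $(y,r)$. The bound on $f_r'$ shows that $d\to\infty$ along this sequence. Taylor's theorem gives (5.1) with $m=q+6$ for large $d$. By Proposition 5.2, (i) fails. ∎

*Proof of Theorem 1.2.* (i) Let $Z\ne\emptyset$ be a finite set as in the statement, and let $f'$ be the right derivative of $f$ outside $Z$. Put $d(y)=\lceil e+|y|+1/\operatorname{dist}(y,Z)\rceil$. The function $f$ is locally absolutely continuous. If $f'(y)/\ln d(y)$ were bounded above, integration and (5.4) would give (1.3). So there are points $y_n\notin Z$ with $f'(y_n)/\ln d(y_n)\to\infty$.

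Write $d=d(y_n)$. The function $f$ is convex or concave on $(y_n-\frac1d,y_n+\frac1d)$. Hence $|f'|=O(d^{q+1})$ on $[y_n-\frac1{2d},y_n+\frac1{2d}]$, and in particular $d\to\infty$. On one half of this interval we have $f'\ge f'(y_n)$.

Split that half into $d^{q+5}$ equal pieces. On one of them the monotone function $f'$ varies by $O(d^{-4})$. Let $y$ be its midpoint and $\ell=f'(y)$. For large $n$, (5.1) holds with $r=0$ and $m=q+7$. Proposition 5.2 gives the required family, with constants $s_d=O(d^q)$.

(ii) Since $\omega(r)/r$ is nonincreasing, there are integers $d_n\ge6$ with $d_{n+1}\ge4d_n$ such that $\ell_n=\frac14d_n\,\omega(1/d_n)$ satisfies $\ell_n/\ln d_n\to\infty$. Define
$$f\big(\tfrac4{d_n}+w\big)=\ell_n\operatorname{sgn}(w)\min\big\{|w|,\tfrac2{d_n}-|w|\big\}\qquad\text{for }|w|\le\tfrac2{d_n},$$
and let $f=0$ elsewhere. These pieces have disjoint supports. Over a distance $t$, the $n$-th piece changes by at most $\ell_n\min\{t,2/d_n\}\le\frac12\omega(t)$. At most two pieces contribute to any difference $f(v)-f(w)$, so $f$ has modulus of continuity $\omega$.

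Condition (5.1) holds with $d=d_n$, $y=4/d_n$, $r=0$, $\ell=\ell_n$, and $m=1$. Since $f(y)=f(0)=0$, Proposition 5.2 gives a family with $s_d=0$ and $0\le u_d\le1$. ∎
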